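\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,times,natbib,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A\arabic{alemma}}
\newcommand{\T}{^{\top}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\eop}{\hfill$\square$\medskip}

\title{Distributed sequential federated learning with many small sites}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A confidence set of prescribed size for a parameter shared by several data sites can be built by letting each site sample sequentially and report one summary. The existing theory treats a fixed number of sites. When the sites are many and small, their biases do not average out, and corrections of any fixed order require local sample sizes that grow as a power of the number of sites. We give a sequential method for generalized linear models in which every site reports an exactly unbiased estimating equation, at a negligible extra cost and with a sample size that has an exponential tail. The combined confidence set has the nominal coverage in the limit, and the sites use their target sample sizes to first order, whenever the average local sample size tends to infinity, however slowly. The sites may be nonhomogeneous and may choose covariates adaptively, and the errors need only a moment of order greater than two. In a logistic model we show that no procedure, even a centralized one, has these properties under a weaker condition on the number of sites. For a scalar logistic coefficient we also show that the leading constant in the sample size is optimal.
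\end{abstract}

\noindent Keywords: Adaptive sampling; Fixed-size confidence set; Incidental parameters; Stopping time; Unbiased estimating equation

\section{Introduction}

Hospitals, registries and personal devices often hold records that cannot be moved, so a joint analysis has to work from local summaries. If the goal is a confidence set of prescribed size, the number of records needed depends on unknown parameters, and sequential sampling is the classical remedy \citep{CR65,CM92,Chang96}. \citet{WZC23}, building on \citet{WC18}, brought the two subjects together. Each of $M$ sites fits a generalized linear model with its own nuisance parameters and stops by its own rule, and the estimates of the common parameter are averaged in proportion to the sample sizes. Their Theorem 2.1 states that, for fixed $M$, the resulting ellipsoid with longest axis $2d$ is asymptotically consistent and efficient as $d\to0$. (All references to that work are to its arXiv version.)

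Two difficulties remain. First, the proof uses the same limiting covariance at every site, and the conclusions can fail without this; see Section~\ref{s:ex}. Weighting by information \citep{LX11,GC23} repairs the defect. The second difficulty is the incidental parameter problem \citep{NS48}: averaging reduces the variance of local estimates but not their bias. With a fixed total of $N$ observations at nonhomogeneous sites, \citet{GC23} obtain efficiency for $M=o(N^{1/2})$, and for $M=o(N^{2/3})$ after a bias correction; see also \citet{DNC22}. In likelihood models, \citet{BJW26} orthogonalize to any fixed order $q$, which allows $M=o(N^{q/(q+1)})$. In each case the local sample size must exceed a power of $M$. \citet{SC26} study the cost of local stopping in a different problem, that of simultaneous intervals for separate bounded means.

In this paper we show that sequential sampling removes this restriction. We obtain asymptotic consistency and efficiency for all $M=o(N)$, with nonhomogeneous sites and one message from each, and we prove that this range cannot be enlarged. Random sample sizes are essential: near the end of the range, no method with fixed local sample sizes of the same order is valid.

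The main tool is a short second sampling stage that removes the local bias exactly. It truncates a series at random, as in \citet{McLeish11} and \citet{RG15}. \citet{BGP19} used that idea to estimate regression coefficients without bias from independent, identically distributed data. Their sample size has a polynomial tail, so the busiest of $M$ sites would need a power of $M$ observations. Our series is different. It comes from a contraction on bounded analytic functions, its later terms each cost a constant number of observations, and it allows adaptive designs. That analyticity can give exponential tails is known from the Bernoulli factory of \citet{NP05}, and the linear weights inside our contraction are a version of those of \citet{DMST18}.

\section{Federated sequential learning with many sites}

There are $M$ independent sites. Site $j$ recruits observations $(x_{ji},y_{ji})$, $i\ge1$, one at a time. We write $x_{ji}=(u_{ji}\T,v_{ji}\T)\T\in\mathbb R^{p_j}$ and $\beta_{j0}=(\theta_0\T,\eta_{j0}\T)\T$, where $\theta_0\in\mathbb R^{p_0}$ is common to all sites. Let $L_j=(I_{p_0},0)$, so that $\theta_0=L_j\beta_{j0}$. Let $\cF_{jk}$ be the history of site $j$ up to observation $k$, and put $\cG_{ji}=\cF_{j,i-1}\vee\sigma(x_{ji})$. The model is
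\begin{equation}\label{model}
E(y_{ji}\mid\cG_{ji})=\mu(x_{ji}\T\beta_{j0}),\qquad
\mathrm{var}(y_{ji}\mid\cG_{ji})=\nu_j(x_{ji}\T\beta_{j0}),
\end{equation}
with known functions $\mu$ and $\nu_j$. Put $\epsilon_{ji}=y_{ji}-\mu(x_{ji}\T\beta_{j0})$, $\omega_j=\dot\mu^2/\nu_j$ and $\Sigma_{jk}=\sum_{i\le k}\omega_j(x_{ji}\T\beta_{j0})x_{ji}x_{ji}\T$. The norm $\|\cdot\|$ is Euclidean or Frobenius.

In the following conditions $K\ge1$, $\zeta\in(2,4]$ and the positive integers $p,\ell$ are known, while the sequence $\varrho_n\to0$ need not be. None of them depends on $j$, $M$ or $d$.
\begin{description}
\item[(A1)] $p_j\le p$, $\|x_{ji}\|\le K$, $\beta_{j0}\in B_j=[-K,K]^{p_j}$ and $E(|\epsilon_{ji}|^\zeta\mid\cG_{ji})\le K$.
\item[(A2)] There are nonrandom $\Sigma_j\succeq I/K$ with $E\sup_{k\ge n}\|\Sigma_{jk}/k-\Sigma_j\|\le\varrho_n$.
\item[(A3)] $E(\sum_{i=k+1}^{k+\ell}x_{ji}x_{ji}\T\mid\cF_{jk})\succeq I/K$ for all $k\ge0$.
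\item[(A4)] $\mu$ is real analytic on $\mathbb R$ and $\dot\mu>0$. On each bounded interval the $\nu_j$ are Lipschitz and bounded away from $0$ and $\infty$, uniformly in $j$.
\end{description}

\begin{remark}
Conditions (A1) and (A2) are uniform versions of those of \citet{WZC23}, with a known bound on the parameters added. Condition (A4) covers linear, logistic, probit and Poisson regression. By random sampling we mean that $x_{ji}$ is independent of $\cF_{j,i-1}$ and has a law that does not depend on $i$. In that case, given (A1) and (A4), the bound $E(x_{j1}x_{j1}\T)\succeq I/K$ implies (A2) and (A3), after enlarging $K$.
\end{remark}

Let $a^2$ be the $1-\alpha$ quantile of $\chi^2_{p_0}$. As in \citet{WZC23}, the user chooses shares $\tilde a_j^2>0$ with $\sum_j\tilde a_j^2=a^2$. Define
\begin{equation}\label{target}
b_j=\frac{\tilde a_j^2}{d^2},\qquad J_j=(L_j\Sigma_j^{-1}L_j\T)^{-1},\qquad
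n_j=\frac{b_j}{\lmin(J_j)},\qquad N^*=\sum_{j=1}^Mn_j .
\end{equation}
Here $J_j$ is the information about $\theta_0$ per observation when $\eta_{j0}$ is unknown. The target $n_j$ is the sample size that site $j$ would use if it knew $J_j$, and it is also the first-order size of the stopping rule of \citet{WZC23}. Since $N^*$ is of exact order $d^{-2}$, the condition $Md^2\to0$ means $M=o(N^*)$.

\subsection{Sequential estimation at one site}

We describe one site and drop the index $j$. The \emph{pilot estimate} from a block of observations is the minimizer over $B$ of $\sum_i\{\Lambda(x_i\T\beta)-y_ix_i\T\beta\}$, where $\dot\Lambda=\mu$. If there are several, we take the one of least norm. Let $\tilde\beta_k$ be the pilot estimate from the first $k$ observations, with $\tilde\beta_0=0$.

\medskip\noindent{\bf First stage: stopping rule.}
Put $t_i=x_i\T\tilde\beta_{i-1}$ and $\tilde\Sigma_k=\sum_{i\le k}\omega(t_i)x_ix_i\T$. Let $\tilde W_k=(L\tilde\Sigma_k^{-1}L\T)^{-1}$, or $0$ if $\tilde\Sigma_k$ is singular. The first stage ends at
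\begin{equation}\label{stop}
\tau=\inf\{k\ge1:\lmin(\tilde W_k)\ge b\},
\end{equation}
and we set $W=\tilde W_\tau$. This is the precision criterion of \citet{WZC23}, with estimated weights.

Partition $\tilde\Sigma_k$ according to $(u,v)$. Let $\tilde\Gamma_k=\tilde\Sigma_{k,uv}\tilde\Sigma_{k,vv}^{-1}$ if $k\ge1$ and $\lmin(\tilde\Sigma_k)\ge k/(2K)$, and let $\tilde\Gamma_k=0$ otherwise. Define
\[
h_i=\frac{\dot\mu(t_i)}{\nu(t_i)}(u_i-\tilde\Gamma_{i-1}v_i),\qquad
F_k(\beta)=\tilde W_kL\beta+\sum_{i\le k}h_i\{y_i-\mu(x_i\T\beta)\},\qquad F=F_\tau .
\]
Terms involving $v$ are omitted if there is no nuisance parameter. Then
\begin{equation}\label{score}
F(\beta_0)-W\theta_0=S,\qquad S=\sum_{i\le\tau}h_i\epsilon_i ,
\end{equation}
and $S$ is a stopped martingale. The site knows the function $F$, but substituting an estimate for $\beta_0$ would introduce a bias. The second stage estimates $F(\beta_0)$ without bias.

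\medskip\noindent{\bf Second stage: removal of the bias.}
For a smooth $\mathbb R^{p_0}$-valued function $f$ and $z\in B$, let $D_zf(\beta)$ be the matrix whose $l$th column is the divided difference
\[
\int_0^1\partial_lf\big(\beta_1,\dots,\beta_{l-1},\,z_l+t(\beta_l-z_l),\,z_{l+1},\dots\big)\,dt .
\]
Thus $f(\beta)=f(z)+D_zf(\beta)(\beta-z)$. A \emph{round of size $m$} applied to $f$ uses $2\ell m$ new observations, as follows.
\begin{enumerate}
\item Compute the pilot estimate $z$ from the first $\ell m$ of them.
\item Split the rest into consecutive groups $s=1,\dots,m$ of size $\ell$, and let $X_s$ be the sum of $x_ix_i\T$ over group $s$. Starting from $A_0=I$, put
\[
\gamma_s=\frac{2K}{m-s+2\ell K^3},\qquad A_s=A_{s-1}(I-\gamma_sX_s),\qquad
g_i=\gamma_sA_{s-1}x_i\quad(i\text{ in group }s).
\]
\item With $\bar\mu_i(\beta)=\int_0^1\dot\mu\{x_i\T z+t\,x_i\T(\beta-z)\}\,dt$, and summing over these groups, put
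\begin{equation}\label{round}
\Delta(\beta)=A_m(\beta-z)+\sum_ig_i\,\frac{y_i-\mu(x_i\T z)}{\bar\mu_i(\beta)},\qquad
f^+(\beta)=D_zf(\beta)\,\Delta(\beta).
\end{equation}
\end{enumerate}
The round returns the point $z$ and the function $f^+$. We shall see that $f(z)+f^+(\beta_0)$ is unbiased for $f(\beta_0)$, and that $f^+$ is smaller than $f$ by a factor $C_*/m$ in mean square. The constant $C_*$, defined in Lemma~\ref{l:round}, depends only on known quantities.

Put
\[
\kappa=\frac4{2+\zeta},\qquad m=\big\lceil\tau^\kappa+\|\nabla F(\tilde\beta_\tau)\|\big\rceil,\qquad m_*=\lceil4C_*\rceil .
\]
Draw an integer $G\ge0$ with $P(G\ge k)=2^{-k}$, independently of everything else. Starting from $f_0=F$, run two rounds of size $m$ and then $G$ rounds of size $m_*$. Round $k$ returns $z^{(k)}$ and $f_k=f_{k-1}^+$. The site reports $W$ and
\begin{equation}\label{message}
T=f_0(z^{(1)})+f_1(z^{(2)})+\sum_{k=1}^G2^kf_{k+1}(z^{(k+2)}).
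\end{equation}
It has used $N=\tau+4\ell m+2\ell m_*G$ observations. We now restore the index $j$.

\begin{lemma}\label{l:site}
Assume \eqref{model} and (A1)--(A4). For every $b_j>0$,
\[
E(T_j-W_j\theta_0)=E(S_j)=0 .
\]
For each $\delta>0$ there is a constant $C_\delta$, not depending on $j$, $M$ or $d$, such that
\[
E|N_j-n_j|+E\|W_j-n_jJ_j\|+E\|T_j-W_j\theta_0-S_j\|^2\le\delta b_j+C_\delta .
\]
\end{lemma}
All proofs are in the Appendix. Because the first identity is exact, the errors of different sites add in mean square, however many sites there are.

\subsection{Combining the sequential estimates}

The center computes $\hat N=\sum_jN_j$, $\hat W=\sum_jW_j$ and
\[
\hat\theta=\hat W^{-1}\sum_{j=1}^MT_j,\qquad
R=\{z\in\mathbb R^{p_0}:(z-\hat\theta)\T\hat W(z-\hat\theta)\le a^2\}.
\]
By \eqref{stop}, $\hat W\succeq(a^2/d^2)I$. Hence the longest axis of $R$ never exceeds $2d$.

\begin{theorem}\label{t:main}
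Assume \eqref{model} and (A1)--(A4). The number of sites, their distributions and their shares may all vary with $d$. If $d\to0$ and $Md^2\to0$, then
\begin{enumerate}
\item[(i)] $\sum_jE|N_j-n_j|/N^*\to0$. In particular $\hat N/N^*\to1$ in probability, and the convergence is almost sure if the sites and shares are fixed;
\item[(ii)] $(\sum_jn_jJ_j)^{1/2}(\hat\theta-\theta_0)\to N(0,I_{p_0})$ in distribution, and $P(\theta_0\in R)\to1-\alpha$;
\item[(iii)] $E(\hat N)/N^*\to1$.
\end{enumerate}
Moreover, there are constants $C$ and $C_\delta$ such that, for all $M$, $d$ and $t\ge0$,
\begin{enumerate}
\item[(iv)] $P\{\max_j(N_j-Cn_j)>t\}\le CMe^{-t/C}$. Under random sampling with $|y_{ji}|\le K$, we also have $P[\max_j\{N_j-(1+\delta)n_j\}>t]\le C_\delta Me^{-t/C_\delta}$ for each $\delta>0$.
\end{enumerate}
\end{theorem}

Since the distributions may vary with $d$, the limits are uniform over all models that satisfy the conditions. For fixed $M$ and equal $J_j$, parts (i)--(iii) give the three conclusions of \citet[Theorem 2.1]{WZC23} for the present procedure, with the same $N^*$. The covariance $(\sum_jn_jJ_j)^{-1}$ in (ii) is the inverse of the pooled information. By convexity of the matrix inverse, it is at most the covariance $\sum_jn_jJ_j^{-1}/N^{*2}$ of the sample-size-weighted average, with equality only if all $J_j$ agree. Part (iv) shows that data pools of size $O(n_j+\log M)$ suffice with probability tending to one.

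\begin{remark}\label{r:fixed}
Condition (A3) and analyticity serve to handle many sites. Suppose that the sites and shares are fixed and the covariates are nonrandom. Then (i)--(iii) hold without (A3), and with $\dot\mu$ only positive and locally Lipschitz, if each site skips the second stage and reports $T=F(\tilde\beta_\tau)$.
\end{remark}

\subsection{Optimality}

We compare the method with all centralized competitors under random sampling. A \emph{procedure} repeatedly selects a site, using all data seen so far and independent randomization, and receives the next observation from that site. It stops almost surely, having taken $N_j$ observations from site $j$, and reports an interval of length at most $2d$ for a scalar $\theta$.

For $p\ge2$, let $\mathcal L_p$ be the logistic model with $p_0=1$ and $\beta_j\in[-1,1]^p$ in which every covariate is drawn uniformly from the following $p$ vectors: $(1,2^{1/p},\dots,2^{(p-1)/p})\T$ and the last $p-1$ coordinate vectors. This model satisfies (A1)--(A4).

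\begin{theorem}\label{t:sites}
There is $C=C(p,\alpha)$ with the following property. Put $H(n)=\exp\{Cn^{p/(p-1)}(\log n)^2\}$. Let $M\ge1$ and $n\ge2$ be integers, and let $d\le1/H(n)$. Every procedure whose coverage probability is at least $(1-\alpha)/2$ throughout $\mathcal L_p$ satisfies
\[
\sup_{\mathcal L_p}\ \sum_{j=1}^ME(N_j-n)_+\ \ge\ \frac1{H(n)\,d^2}.
\]
\end{theorem}

\begin{corollary}\label{c:iff}
In $\mathcal L_p$, let $\tilde a_j^2=a^2/M$ and $d\to0$. There exist procedures for which $\sum_jE|N_j-n_j|/N^*\to0$ and the coverage probability tends to $1-\alpha$, both uniformly in the parameters, if and only if $Md^2\to0$.
\end{corollary}

The site-by-site form of the sample size requirement matters here, because a constraint on the total alone could be met by giving all the work to a few sites.

Theorem~\ref{t:sites} also explains the logarithmic term that comes from (iv). If no site may ever supply more than $n$ observations, a valid procedure requires $H(n)>1/d$, which forces
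\begin{equation}\label{pool}
n\ge\{\log(1/d)\}^{1-1/p-o(1)}.
\end{equation}
So when the targets $n_j$ grow very slowly, a few sites must be allowed to exceed them by a large factor.

The next result shows that the targets cannot all be reduced. Its proof is a Bayes argument in the spirit of \citet{SW47}, who treated a single normal mean.

\begin{theorem}\label{t:const}
Consider logistic regression with $p_0=1$, random sampling and any $M=M(d)$. Let $(\beta_j^*)$ be parameter values at which (A1)--(A4) hold, and evaluate $J_j$ there. Let $U_d$ be the set of parameter values with a common $\theta$ and $\max_j\|\beta_j-\beta_j^*\|\le d^{1/2}$. Every family of procedures with coverage probability at least $1-\alpha-o(1)$ uniformly on $U_d$ satisfies
\[
\liminf_{d\to0}\ \sup_{U_d}\ d^2\sum_{j=1}^MJ_jE(N_j)\ \ge\ a^2 .
\]
\end{theorem}
We have $d^2\sum_jJ_jn_j=a^2$, and the information varies only by a factor $1+o(1)$ over $U_d$. By Theorem~\ref{t:main}, the proposed method therefore attains this bound, for every choice of shares, whenever $Md^2\to0$.

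\subsection{Adaptive sampling}

Model \eqref{model} allows each covariate to depend on all earlier responses at its site, in both stages. Theorem~\ref{t:main} thus applies to any selection rule that satisfies (A2) and (A3). Condition (A3) holds if every $\ell$th observation is drawn at random from a population with $E(xx\T)\succeq I/K$. The other observations may be chosen by any criterion, such as the A-optimality criterion used by \citet{WZC23}. Condition (A2) remains an assumption on the rule, although the unbiasedness in Lemma~\ref{l:site} does not use it.

\section{Numerical illustrations}\label{s:ex}

\subsection{Nonhomogeneous sites}

Let $y_{ji}=\theta_0\lambda_j^{-1/2}+\epsilon_{ji}$ with standard normal errors, so that $J_j=1/\lambda_j$, and put $w_j=\tilde a_j^2/a^2$. Once their initial sample size and prediction criterion are no longer binding, the rule of \citet{WZC23} stops at $\lceil\tilde a_j^2\lambda_j/d^2\rceil$. Their interval has half-width $d$. Its center is normal and unbiased, with variance $\{1+o(1)\}\chi d^2/a^2$, where
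\[
\chi=\sum_jw_j\lambda_j^2\Big/\Big(\sum_jw_j\lambda_j\Big)^2 .
\]
Its coverage probability therefore tends to $2\Phi(a\chi^{-1/2})-1$, which is below $1-\alpha$ unless all $\lambda_j$ are equal. For five sites with equal shares, $\alpha=0.05$ and $\lambda_1=\dots=\lambda_4=1$, the limits are as follows. The two methods use the same sample sizes to first order.
\begin{center}
\begin{tabular}{lccc}
\hline
$\lambda_5$&1&4&16\\
\hline
Sample-size weights&0.950&0.883&0.723\\
Proposed method&0.950&0.950&0.950\\
\hline
\end{tabular}
\end{center}

\subsection{Many small sites}

In $\mathcal L_p$, take equal shares and $M=\lfloor d^{-2}/\log\log(1/d)\rfloor$. Each target $n_j$ is then of order $\log\log M$, far below any power of $M$. By \eqref{pool}, no method with fixed local sample sizes of this order is uniformly valid, even if all records are pooled. Theorem~\ref{t:main} nevertheless applies. With probability tending to one, all but a vanishing fraction of the sites use $\{1+o(1)\}n_j$ observations, and none uses more than $O(\log M)$.

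\section{Discussion and conclusion}

Sequential sampling plays two roles in the proposed method. It adapts the sample size to the unknown information, as in classical fixed-size estimation, and it makes the local estimating equations exactly unbiased. The second role extends the theory from a fixed number of sites to the whole range $M=o(N^*)$, with no feedback from the center. A site that also wants a prediction index of prescribed precision may continue sampling after it has sent its message, without affecting $R$.

Some questions remain open. The leading constant is shown to be optimal only for scalar $\theta$; for a vector parameter, sites that are informative in different directions could gain by coordinating. The pool size of order $\log M$ and the lower bound \eqref{pool} differ by $1/p$ in the exponent. Finally, the block size $m_*$ supplied by the proof is conservative, and we have not studied finite-sample performance.

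\section*{Appendix: Proofs of main results}

The positive constants $c$ and $C$ may change from line to line. They depend only on $\mu,K,p,\ell,\zeta,\alpha$ and the bounds in (A4). The constant $C_\delta$ may also depend on $\delta$ and $(\varrho_n)$.

\subsection*{A. Properties of the procedure at one site}

We drop the index $j$. Model \eqref{model}, (A1) and (A3) continue to hold for the observations that follow a finite stopping time, conditionally on the past. Lemmas~\ref{l:pilot} and~\ref{l:round} do not use (A2), so they apply conditionally to every round.

\begin{alemma}\label{l:pilot}
Let $\sigma=\sup\{k\ge1:\lmin(\sum_{i\le k}x_ix_i\T)<k/(4\ell K)\}$, with $\sup\emptyset=0$. Then $P(\sigma>t)\le Ce^{-t/C}$, and for all $k\ge1$,
\begin{gather}
k\|\tilde\beta_k-\beta_0\|\le C\Big(\Big\|\sum_{i\le k}x_i\epsilon_i\Big\|+\sigma\Big),\label{pilot}\\
E\|\tilde\beta_k-\beta_0\|^2\le C/k,\qquad E\|\tilde\beta_k-\beta_0\|^4\le Ck^{-\zeta/2}.\label{pilotmom}
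\end{gather}
\end{alemma}

\noindent{\bf Proof.}
The first $k$ observations contain $\lfloor k/\ell\rfloor$ consecutive groups of size $\ell$. The sum of $x_ix_i\T$ over a group is bounded, and its conditional mean is at least $I/K$. The Azuma--Hoeffding inequality, applied to each entry, shows that the event in the definition of $\sigma$ has probability at most $Ce^{-k/C}$. Summing over $k>t$ gives the tail bound.

For $k\le\sigma$, \eqref{pilot} holds because $B$ is bounded. For $k>\sigma$, the objective function $Q$ defining $\tilde\beta_k$ has Hessian at least $ckI$ on $B$. Also $\nabla Q(\tilde\beta_k)\T(\tilde\beta_k-\beta_0)\le0$, since $\tilde\beta_k$ minimizes $Q$ over a convex set containing $\beta_0$. Hence
\[
ck\|\tilde\beta_k-\beta_0\|^2\le-\nabla Q(\beta_0)\T(\tilde\beta_k-\beta_0),\qquad -\nabla Q(\beta_0)=\sum_{i\le k}x_i\epsilon_i ,
\]
which gives \eqref{pilot}. Burkholder's inequality now gives $E\|\tilde\beta_k-\beta_0\|^\zeta\le Ck^{-\zeta/2}$. This implies \eqref{pilotmom}, because $2<\zeta\le4$ and $B$ is bounded. \eop

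Let $\Omega_r$ be the convex set of complex vectors $\beta$ with $|\mathrm{Re}\,\beta_l|<K+r$ and $|\mathrm{Im}\,\beta_l|<r$ for all $l$. For real $x$ with $\|x\|\le K$ and $\beta\in\Omega_{2r}$, the number $x\T\beta$ lies in the rectangle
\[
|\mathrm{Re}\,w|\le K\sqrt p\,(K+2r),\qquad|\mathrm{Im}\,w|\le2K\sqrt p\,r .
\]
By (A4) and compactness, we can fix $r>0$ so small that $\mu$ extends holomorphically to a neighborhood of this rectangle, with $\mathrm{Re}\,\dot\mu\ge c$ on it. Each $\bar\mu_i$ is then holomorphic on $\Omega_{2r}$ and has real part at least $c$. Write $|f|_r=\sup_{\Omega_r}\|f\|$.

\begin{alemma}\label{l:round}
Let $f$ be bounded and holomorphic on $\Omega_r$, and determined before a round of size $m$ begins. Let $E_z$ denote expectation given everything up to the end of step 1. Then
\begin{equation}\label{Delta}
E_z\Delta(\beta_0)=\beta_0-z,\qquad E_z|\Delta|_r^2\le C(m^{-1}+\|z-\beta_0\|^2).
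\end{equation}
The function $f^+$ is bounded and holomorphic on $\Omega_r$. There is a constant $C_*=C_*(\mu,K,p,\ell,\zeta)$ such that, conditionally on the history before the round,
\begin{equation}\label{contract}
E\{f(z)+f^+(\beta_0)\}=f(\beta_0),\qquad E|f^+|_r^2\le\frac{C_*}m\,|f|_r^2 .
\end{equation}
\end{alemma}

\noindent{\bf Proof.}
Put $k_s=m-s+2\ell K^3$, so that $\gamma_s=2K/k_s$ and $0\preceq\gamma_sX_s\preceq I$. Then $(I-\gamma_sX_s)^2\preceq I-\gamma_sX_s$, and (A3) gives
\[
E_z\|A_s\|^2\le(1-2/k_s)E_z\|A_{s-1}\|^2\le(k_{s+1}/k_s)^2E_z\|A_{s-1}\|^2 .
\]
Thus $E_z\|A_s\|^2\le p(k_{s+1}/k_1)^2$. Since $k_1\ge m$, it follows that
\begin{equation}\label{weights}
E_z\|A_m\|^2\le C/m^2,\qquad E_z\|g_i\|^2\le C/m^2 .
\end{equation}

Substituting $y_i=\mu(x_i\T\beta_0)+\epsilon_i$ in \eqref{round} gives
\begin{equation}\label{split}
\Delta(\beta)=A_m(\beta-z)+\sum_i\frac{\bar\mu_i(\beta_0)}{\bar\mu_i(\beta)}\,g_ix_i\T(\beta_0-z)+\Psi(\beta),\qquad
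\Psi(\beta)=\sum_i\frac{g_i\epsilon_i}{\bar\mu_i(\beta)} .
\end{equation}
Both $g_i$ and $\bar\mu_i(\beta)$ are $\cG_i$-measurable. So for each $\beta\in\Omega_{2r}$ we have $E_z\Psi(\beta)=0$ and $E_z\|\Psi(\beta)\|^2\le C/m$. Moreover,
\[
\sum_ig_ix_i\T=\sum_{s=1}^m(A_{s-1}-A_s)=I-A_m .
\]
Hence $\Delta(\beta_0)=\beta_0-z+\Psi(\beta_0)$, which proves the first part of \eqref{Delta}.

The mean value inequality on polydiscs of radius $r$ gives $|\Psi|_r^2\le C\int_{\Omega_{2r}}\|\Psi\|^2$, with respect to Lebesgue measure. Therefore $E_z|\Psi|_r^2\le C/m$. On $\Omega_r$, the other two terms in \eqref{split} are bounded by $C\|A_m\|$ and $C\|z-\beta_0\|\sum_i\|g_i\|$. By \eqref{weights}, $E_z(\sum_i\|g_i\|)^2\le C$. This proves the second part of \eqref{Delta}.

The integral formula shows that $D_zf$ is holomorphic on $\Omega_r$. Its $l$th column is a difference of two values of $f$ divided by $\beta_l-z_l$. This column has norm at most $2|f|_r/r$: the bound is immediate when $|\beta_l-z_l|\ge r$, and it follows from the Schwarz lemma in the variable $\beta_l$ otherwise. Thus $|f^+|_r\le C|f|_r|\Delta|_r$, and the inequality in \eqref{contract} follows from \eqref{Delta} and \eqref{pilotmom}. Finally,
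\[
E_zf^+(\beta_0)=D_zf(\beta_0)(\beta_0-z)=f(\beta_0)-f(z),
\]
which gives the identity in \eqref{contract}. \eop

We next study the first stage. Put $V_k=\sum_{i\le k}\nu(x_i\T\beta_0)h_ih_i\T$ and $V=V_\tau$.

\begin{alemma}\label{l:first}
We have
\begin{equation}\label{tau}
c(1+b)\le\tau\le C(1+b+\sigma),\qquad m\le C\tau .
\end{equation}
There is a random variable $Z\in[0,C]$ such that
\begin{equation}\label{Z}
|\tau-n|+m+\|W-nJ\|+\|V-nJ\|\le C\tau Z,\qquad E(\tau Z)\le\delta b+C_\delta\quad(\delta>0).
\end{equation}
For a fixed site, $Z\to0$ almost surely as $b\to\infty$. Under random sampling with $|y_i|\le K$, $P(Z>\delta)\le C_\delta e^{-b/C_\delta}$.
\end{alemma}

\noindent{\bf Proof.}
The weights $\omega(t_i)$ lie in $[c,C]$. Hence $\|\tilde W_k\|\le Ck$, and $\tilde\Gamma_k$ and $h_i$ are bounded, so that $\|\nabla F_k\|\le Ck$ on $B$. For $k>\sigma$ we have $\lmin(\tilde W_k)\ge\lmin(\tilde\Sigma_k)\ge ck$. These facts give \eqref{tau}.

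Call a random sequence $(\xi_k)$ \emph{vanishing} if $\|\xi_k\|\le C$ and, for each $\delta>0$, $P(\sup_{k\ge t}\|\xi_k\|>\delta)\to0$ as $t\to\infty$, uniformly over all sites that satisfy the conditions. This property is preserved by sums, by shifts of the index and by domination up to a constant. It is also preserved by averaging, since
\[
\sup_{k\ge t}\frac1k\sum_{i\le k}\|\xi_i\|\le C\delta+\sup_{i>\delta t}\|\xi_i\|\qquad(\delta>0).
\]

The sequence $\Sigma_k/k-\Sigma$ is vanishing by (A2). Doob's inequality on dyadic ranges of $k$ gives $E\sup_{k\ge t}k^{-1}\|\sum_{i\le k}x_i\epsilon_i\|\le Ct^{-1/2}$. So $\tilde\beta_k-\beta_0$ is vanishing, by Lemma~\ref{l:pilot}. Since $\omega$ is locally Lipschitz, $\tilde\Sigma_k/k-\Sigma$ is vanishing as well. Let $\Gamma=\Sigma_{uv}\Sigma_{vv}^{-1}$. Then
\[
\|\tilde\Gamma_k-\Gamma\|+\|\tilde W_k/k-J\|\le C\|\tilde\Sigma_k/k-\Sigma\| .
\]
Indeed, this follows from smoothness of inversion when the norm on the right is at most $1/(2K)$, and from boundedness of the left side otherwise. Consequently $h_i-h_i^0$ is vanishing, where $h_i^0=(\dot\mu/\nu)(x_i\T\beta_0)\,(I,-\Gamma)x_i$. Now
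\[
\sum_{i\le k}\dot\mu(x_i\T\beta_0)h_i^0x_i\T=(I,-\Gamma)\Sigma_k,\qquad
\sum_{i\le k}\nu(x_i\T\beta_0)h_i^0h_i^{0\top}=(I,-\Gamma)\Sigma_k(I,-\Gamma)\T,
\]
and $(I,-\Gamma)\Sigma=JL$. Since $\nabla F_k(\beta)=\tilde W_kL-\sum_{i\le k}\dot\mu(x_i\T\beta)h_ix_i\T$ and $\kappa<1$, the sequence
\[
\xi_k=\|\tilde W_k/k-J\|+\|V_k/k-J\|+\|\nabla F_k(\tilde\beta_k)\|/k+k^{\kappa-1}
\]
is vanishing.

Let $Z=\sup\{\xi_k:k\ge\max(1,\tau-1)\}$, and note that $\tau Z\ge1$. By \eqref{stop},
\[
(\tau-1)\{\lmin(J)-Z\}<b\le\tau\{\lmin(J)+Z\}.
\]
Hence $|\tau-n|\le C\tau Z$, and the first part of \eqref{Z} follows. As $\tau\ge cb$, we have $EZ^2\to0$ uniformly as $b\to\infty$, and $Z\to0$ almost surely for a fixed site. By \eqref{tau} and the Cauchy--Schwarz inequality, $E(\tau Z)\le C(1+b)(EZ^2)^{1/2}$. This gives the second part of \eqref{Z}.

Under random sampling with bounded responses, the Azuma--Hoeffding inequality and Lemma~\ref{l:pilot} show that $\Sigma_k/k-\Sigma$ and $\tilde\beta_k-\beta_0$ are vanishing with probability bound $C_\delta e^{-t/C_\delta}$. Every operation used above preserves a bound of this form, which proves the last assertion. \eop

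\noindent{\bf Proof of Lemma~\ref{l:site}.}
Let $E_\tau$ denote expectation given $\cF_\tau$. Define $z^{(k)}$ and $f_k$ for all $k$ by continuing the rounds indefinitely; they are independent of $G$. Adding a constant to $F$ does not change $f_1$, and $|F-F(0)|_r\le C\tau$. Hence \eqref{contract} and the choice of $m_*$ give
\begin{equation}\label{geom}
E_\tau|f_{k+1}|_r^2\le C4^{-k}\tau^2/m^2\qquad(k\ge1).
\end{equation}
The conditional $L^2$ norm of $2^k1(G\ge k)f_{k+1}(z^{(k+2)})$ is therefore at most $C2^{-k/2}\tau/m$. So the last sum in \eqref{message} has conditional $L^2$ norm at most $C\tau/m$, and we may take expectations term by term. By \eqref{contract} and \eqref{geom},
\[
E_\tau T=\sum_{k\ge0}E_\tau f_k(z^{(k+1)})=\sum_{k\ge0}\{E_\tau f_k(\beta_0)-E_\tau f_{k+1}(\beta_0)\}=F(\beta_0).
\]

To bound the first two terms of \eqref{message}, put $g=\|\nabla F(\beta_0)\|$ and $e_k=\|z^{(k)}-\beta_0\|$. Let $\Delta_1$ be the function $\Delta$ of the first round. The second derivatives of $F$ are bounded by $C\tau$ on $B$. The points at which $D_{z^{(1)}}F(z^{(2)})$ evaluates $\nabla F$ lie in $B$, within distance $e_1+e_2$ of $\beta_0$. Thus
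\[
\|f_0(z^{(1)})-F(\beta_0)\|\le ge_1+C\tau e_1^2,\qquad
\|f_1(z^{(2)})\|\le C(g+\tau e_1+\tau e_2)|\Delta_1|_r .
\]
In the second bound, first condition on the first round and apply \eqref{pilotmom} to $e_2$, and then apply \eqref{Delta}. This gives
\[
E_\tau\|f_1(z^{(2)})\|^2\le CE_\tau\{(g^2+\tau^2e_1^2+\tau^2/m)(m^{-1}+e_1^2)\}.
\]
Applying \eqref{pilotmom} to $e_1$, and using $\zeta\le4$, we obtain
\[
E_\tau\|T-F(\beta_0)\|^2\le C(g^2/m+\tau^2m^{-\zeta/2}).
\]
By the definition of $m$, we have $g\le m+C\tau\|\tilde\beta_\tau-\beta_0\|$ and $\tau^2m^{-\zeta/2}\le\tau^{2-\kappa\zeta/2}=\tau^\kappa\le m$. Also $m\ge c(1+b)^\kappa$. By \eqref{pilot}, \eqref{tau} and optional stopping,
\[
E(\tau^2\|\tilde\beta_\tau-\beta_0\|^2)\le C(E\tau+E\sigma^2)\le C(1+b).
\]
Therefore
\[
E\|T-F(\beta_0)\|^2\le CE(m)+C(1+b)^{1-\kappa}.
\]
By \eqref{score}, $T-F(\beta_0)=T-W\theta_0-S$. The inequality of the lemma now follows from \eqref{Z} and
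\begin{equation}\label{N}
|N-n|\le C(\tau Z+G).
\end{equation}
Finally, $E(S)=0$ by optional stopping, because $E\tau<\infty$ and the increments have bounded conditional variances. Together with $E_\tau T=F(\beta_0)$, this gives $E(T-W\theta_0)=0$. \eop

\subsection*{B. Proof of Theorem~\ref{t:main}}

Sum the inequality of Lemma~\ref{l:site} over the sites and multiply by $d^2$. The right side becomes $\delta a^2+C_\delta Md^2$. Let $d\to0$ and then $\delta\to0$, and treat the matrices $V_j$ in \eqref{Z} in the same way. With $\Xi_j=T_j-W_j\theta_0-S_j$, we get
\begin{equation}\label{sum}
d^2\sum_jE\big\{|N_j-n_j|+\|W_j-n_jJ_j\|+\|V_j-n_jJ_j\|+\|\Xi_j\|^2\big\}\to0 .
\end{equation}
Since $d^2N^*\ge c$, this proves (iii) and the first assertions of (i). The almost sure assertion follows from \eqref{N} and Lemma~\ref{l:first}.

For (ii), note that $a^2I\preceq d^2\sum_jn_jJ_j\preceq CI$. It is enough to consider sequences along which this matrix has a limit $J_\infty$. By \eqref{sum}, both $d^2\hat W$ and $d^2\sum_jV_j$ tend to $J_\infty$ in probability. The $\Xi_j$ are independent and have mean exactly zero, so
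\[
E\Big\|d\sum_j\Xi_j\Big\|^2=d^2\sum_jE\|\Xi_j\|^2\to0 .
\]
Choose integers $k_d$ with $P(\max_j\tau_j>k_d)\to0$. The variables $d\,h_{ji}\epsilon_{ji}1(i\le\tau_j)$, $i\le k_d$, listed site after site, form a martingale difference array. With probability tending to one, their sum is $d\sum_jS_j$ and their conditional covariances add up to $d^2\sum_jV_j$. Their moments of order $\zeta$ add up to at most
\[
Cd^\zeta\sum_jE\tau_j\le Cd^\zeta(M+d^{-2})\to0 .
\]
The martingale central limit theorem, under Lyapunov's condition and with a nonrandom limiting conditional covariance \citep[Corollary 3.1 and the remarks following it]{HH80}, gives $d\sum_jS_j\to N(0,J_\infty)$. Hence
\[
(\hat\theta-\theta_0)/d=(d^2\hat W)^{-1}\,d\sum_j(S_j+\Xi_j)\to N(0,J_\infty^{-1}),
\]
and $(\hat\theta-\theta_0)\T\hat W(\hat\theta-\theta_0)\to\chi^2_{p_0}$. This proves (ii).

For (iv), by the union bound it suffices to treat one site. By \eqref{tau}, $N\le C_1(1+b+\sigma+G)$ for a constant $C_1$. Both $\sigma$ and $G$ have exponential tails, and $cb\le n\le Cb$. This gives the first bound. It also gives the second when $t\ge2C_1b$. When $t<2C_1b$ we may assume $b\ge1$, since otherwise $t$ is bounded. By \eqref{tau} and \eqref{N}, the event $N>(1+\delta)n$ then implies $\sigma>b$, or $G>c\delta b$, or $Z>c\delta$. By Lemmas~\ref{l:pilot} and~\ref{l:first}, these events have total probability at most $C_\delta e^{-b/C_\delta}$, which is of the required form because $b>t/(2C_1)$. \eop

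\noindent{\bf Proof of Remark~\ref{r:fixed}.}
For nonrandom covariates, (A2) gives $\lmin(\sum_{i\le k}x_ix_i\T)\ge ck$ beyond a fixed index, which can replace $\sigma$. Lemmas~\ref{l:pilot} and~\ref{l:first} then hold with the same proofs, and $\|\tilde\beta_\tau-\beta_0\|=O_P(d)$. Thus
\[
\|F(\tilde\beta_\tau)-F(\beta_0)\|\le\tau Z\|\tilde\beta_\tau-\beta_0\|+C\tau\|\tilde\beta_\tau-\beta_0\|^2=o_P(1/d).
\]
As $M$ is fixed, $d\sum_j\Xi_j\to0$ in probability, and the rest of the argument is unchanged. \eop

\subsection*{C. Proofs of Theorem~\ref{t:sites} and Corollary~\ref{c:iff}}

We construct distributions for the nuisance parameters under which the first $n$ observations of a site carry no information about $\theta$. Put $q=p-1$ and $\mathcal S=\{0,\dots,n\}^p$. For $s=(s_0,\dots,s_q)\in\mathcal S$, let $t(s)\in\mathbb R^q$ have coordinates $s_l+2^{l/p}s_0$, $1\le l\le q$. Integrals in $\eta$ are over $[-1,1]^q$.

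\medskip\noindent{\it Step 1: the points $t(s)$ are separated.}
This is the classical norm argument of Diophantine approximation. Suppose that integers $m_0\ge1$ and $m_1,\dots,m_q$ satisfy $|2^{l/p}m_0-m_l|\le\delta\le1$ for all $l$. Let $P(X)=\sum_{l=0}^qm_lX^{q-l}$. Since $X^p-2$ is irreducible, $\prod_{w^p=1}P(2^{1/p}w)$ is a nonzero integer. Each factor equals $2^{q/p}m_0\sum_{l=0}^qw^l+O(\delta)$, which is $O(m_0)$ for $w=1$ and $O(\delta)$ otherwise. Hence $1\le Cm_0\delta^q$. Distinct points with the same $s_0$ are at distance at least $1$. It follows that, for $s\ne s'$,
\[
h\le\|t(s)-t(s')\|\le\rho,\qquad h=cn^{-1/q}\le1,\quad\rho=Cn\ge n .
\]

\noindent{\it Step 2: interpolation.}
Let $\mathcal T_k$ be the Chebyshev polynomial of degree $k$. We have $\mathcal T_k(1+h^2/\rho^2)\ge\frac12(1+h/\rho)^k$, and this is at least $2|\mathcal S|$ for $k=\lceil Cn^{p/q}\log n\rceil\ge n$. Put
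\[
P_s(t)=\mathcal T_k\Big(1+\frac{h^2-\|t-t(s)\|^2}{\rho^2}\Big)\Big/\mathcal T_k\Big(1+\frac{h^2}{\rho^2}\Big).
\]
The matrix with entries $P_s\{t(s')\}$ has unit diagonal, and its other entries are at most $1/(2|\mathcal S|)$ in absolute value. Its inverse therefore has norm at most $2$ as an operator for the maximum norm. Each $P_s$ has degree $2k$, and the absolute values of its coefficients add up to at most $e^{Ck}$.

Let $\phi(\eta)=\prod_l(1-\eta_l^2)^{2k}$. Its derivatives of order at most $2k$ are bounded by $e^{Ck\log k}$ on the cube. Integration by parts produces no boundary terms, so
\[
\int e^{\eta\T t}P_s(-\partial)\phi(\eta)\,d\eta=P_s(t)\int e^{\eta\T t}\phi(\eta)\,d\eta .
\]
By symmetry, the last integral is at least $\int\phi\ge e^{-Ck}$. For $|\theta|\le1$ we can thus find a linear combination $\psi_\theta$ of the functions $P_s(-\partial)\phi$ with
\begin{equation}\label{match}
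\int e^{\eta\T t(s)}\psi_\theta(\eta)\,d\eta=(e^{-\theta s_0}-1)\int e^{\eta\T t(s)}\,d\eta\qquad(s\in\mathcal S).
\end{equation}
The right side is at most $|\theta|e^{Cn}$ in absolute value. By the bounds above, there is $H_0=\exp\{Cn^{p/q}(\log n)^2\}$ such that, on the cube and for $0\le s_0\le n$,
\begin{equation}\label{psi}
|\psi_\theta|\le H_0|\theta|,\qquad|e^{\theta s_0}(1+\psi_\theta)-1|\le H_0|\theta| .
\end{equation}

\noindent{\it Step 3: the mixtures.}
Represent the responses of a site by $p$ independent Bernoulli sequences, one for each design point, read in order as that point is drawn. Let $Y$ consist of the first $n$ entries of each sequence, and let $s\in\mathcal S$ be their sums. The probability of $Y$ is
\[
\frac{e^{\theta s_0+\eta\T t(s)}}{D(\theta,\eta)},\qquad
D(\theta,\eta)=\big(1+e^{\theta+\sum_l2^{l/p}\eta_l}\big)^n\prod_{l=1}^q(1+e^{\eta_l})^n .
\]
For $|\theta|\le1/(2H_0)$, define the positive function
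\[
\pi_\theta(\eta)=D(\theta,\eta)\{1+\psi_\theta(\eta)\}\Big/\int D(0,\eta')\,d\eta' .
\]
By \eqref{match}, the integral of the probability of $Y$ against $\pi_\theta$ does not depend on $\theta$. Summing over $Y$ shows that $\pi_\theta$ is a probability density. Let $P_\theta$ be the law of the experiment when the $\eta_j$ are drawn independently from $\pi_\theta$. The arrays $Y_1,\dots,Y_M$ have the same law under $P_\theta$ and $P_0$. The ratio of the conditional densities of $\eta_j$ given $Y_j$ under the two laws is $e^{\theta s_0}\{1+\psi_\theta(\eta_j)\}$.

\medskip\noindent{\it Step 4: the information in a procedure.}
Enlarge the record of the procedure by revealing all $Y_j$ at the start, and by revealing $\eta_j$ just before the $(n+1)$th observation from site $j$, if there is one. Until that moment the record depends on $\eta_j$ only through $Y_j$. We apply the chain rule to the Kullback--Leibler divergence $\mathrm{KL}(P_0,P_\theta)$ of the enlarged record.

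The arrays, the covariates, the choices of the procedure and the first $n$ responses of each site contribute nothing. Each revealed $\eta_j$ contributes at most $H_0^2\theta^2$, by \eqref{psi} and the inequality $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. Each later response is either already known or Bernoulli with log odds that differ by at most $|\theta|$ under the two laws, so it contributes at most $\theta^2/8$. Hence
\begin{equation}\label{KL}
\mathrm{KL}(P_0,P_\theta)\le2H_0^2\theta^2\sum_jE_0(N_j-n)_+ .
\end{equation}

Put $\gamma=(1-\alpha)/2$, and consider the points $3di$, $1\le i\le\lceil2/\gamma\rceil$. They are at most $1/(2H_0)$ when $d\le1/H(n)$, provided that the constant in $H(n)$ is large. The reported interval contains at most one of them. So one of them, say $\theta$, is covered with $P_0$-probability at most $\gamma/2$, while it is covered with $P_\theta$-probability at least $\gamma$. Pinsker's inequality gives $\mathrm{KL}(P_0,P_\theta)\ge\gamma^2/2$. By \eqref{KL}, $\sum_jE_0(N_j-n)_+\ge c/(H_0^2d^2)$. As $P_0$ is a mixture of laws in $\mathcal L_p$, the theorem follows on enlarging the constant in $H(n)$.

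For the corollary, sufficiency is Theorem~\ref{t:main}. Conversely, suppose that $Md^2$ is bounded away from zero along a sequence $d\to0$. Then all $n_j$ are at most a fixed integer $n\ge2$, throughout $\mathcal L_p$. Since $|N_j-n_j|\ge(N_j-n)_+$ and $N^*\le Cd^{-2}$, the theorem shows that $\sup_{\mathcal L_p}\sum_jE|N_j-n_j|/N^*$ stays away from zero for any procedures with the required coverage. \eop

\subsection*{D. Proof of Theorem~\ref{t:const}}

Suppose that, along a sequence $d\to0$, the supremum in the theorem is at most $s<a^2$. Let $\Gamma_j=\Sigma_{j,uv}\Sigma_{j,vv}^{-1}$ at $\beta_j^*$, and put
\[
\tilde u_{ji}=u_{ji}-\Gamma_jv_{ji},\qquad\beta_j(t)=\beta_j^*+d\,t\,(1,-\Gamma_j)\T,\qquad|t|\le d^{-1/4}.
\]
This path lies in $U_d$ for small $d$. Fix $\lambda>0$, and give $t$ the $N(0,1/\lambda)$ distribution conditioned on this range. Let
\[
Q=d^2\sum_j\sum_{i\le N_j}\dot\mu(x_{ji}\T\beta_j^*)\tilde u_{ji}^2 .
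\]
Wald's identity gives $E_tQ=d^2\sum_jJ_jE_tN_j\le s$.

For the logistic function, $\log\dot\mu$ is Lipschitz. The log likelihood $l(t)$ of the stopped data therefore satisfies, uniformly in the range of $t$,
\[
-l''(t)=Q\{1+O(d^{3/4})\},\qquad l(t)=l(0)+t\,l'(0)-t^2Q/2+O(d^{1/4}Q).
\]
The score at the true value is a stopped martingale, and $E_t\{l'(t)^2\}=E_t\{-l''(t)\}\le Cs$. So under the joint law of $t$ and the data, $t$, $Q$ and $l'(t)$ are $O_P(1)$, and hence so is $l'(0)$. The normal law with mean $l'(0)/(Q+\lambda)$ and variance $1/(Q+\lambda)$ thus puts mass $o_P(1)$ outside the range of $t$. By the expansion of $l$, its total variation distance from the posterior law is $o_P(1)$.

An interval of length $2d$ for $\theta$ is an interval of length $2$ for $t$. Its posterior probability is at most $\Upsilon(Q+\lambda)+o_P(1)$, where $\Upsilon(x)=2\Phi(\sqrt x)-1$ is concave and strictly increasing. Taking expectations, and using bounded convergence and Jensen's inequality, we get $1-\alpha\le\Upsilon(s+\lambda)$. Since $1-\alpha=\Upsilon(a^2)$, this is a contradiction for $\lambda<a^2-s$. \eop

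\end{document}
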